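# Quantum-enhanced learning in stochastic environments that only run forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum agents can learn faster than classical ones once the task environment has been turned into an oracle, which requires that its responses can be undone. We show that an improvement remains when the environment only runs forward, even if it is stochastic and its probabilities are unknown. Finding one winning action sequence among $N$ has a cost determined by a minimal energy of the set of its possible response laws. With zero, one or two unknown parameters, the cost is of order $\sqrt N$, $N^{2/3}$ or $N/\log N$ epochs. With three, no speed-up is possible. For deterministic percepts and arbitrary unknown reward probabilities, we obtain an improvement for every percept alphabet and prove it optimal up to logarithmic factors.

*Introduction.—* In reinforcement learning, interaction with the environment is often the scarcest resource. Dunjko, Taylor and Briegel [1] showed that a quantum agent can economize on it. Their Theorem 1 assigns to every deterministic, strictly epochal environment an oracular variant. With this variant, a quantum agent outperforms any given classical agent that benefits from early luck. The oracle erases its own percepts in a second run, which requires the agent to intervene in the environment's registers [2]. The stochastic extension in [1] also assumes a self-inverse implementation.

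Later work demonstrated the improvement experimentally [3], quantified it [4], and obtained speed-ups for stochastic bandits [5] and Markov decision processes [6]. These results use an oracle together with its inverse, or a self-inverse oracle.

There is reason to suspect that this is necessary. Bandits admit no speed-up when the randomness of the rewards is inaccessible [7]. Amplitude amplification and estimation require inverses in general [8], and random garbage can make forward queries exponentially weaker than standard ones [9]. The closest positive result, due to Holman, Ramachandran and Yirka [10], is a search algorithm for in-place permutation oracles. It relies on the oracle being a deterministic bijection.

Here we remove both the oracle and the determinism from the theorem of [1], and determine how large an improvement remains.

*Framework.—* An epoch consists of $M$ actions from a set of size $n\ge2$, after which the environment is reset. There are $N=n^M$ action sequences. Environment $x$ answers a sequence $a$ with a response $o$ (percepts and reward), drawn from a law $P_x(\cdot|a)$ on a finite set. A *forward epoch* is the isometry

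$$V_x|a\rangle=|a\rangle|\psi_{x,a}\rangle,\qquad |\psi_{x,a}\rangle=\sum_o\sqrt{P_x(o|a)}\,|o\rangle .$$

This is the purified environment of [1], before any oracle is built from it. The agent cannot invert it and cannot supply the response register. The agent may also pass, by sending an empty sequence that receives an empty response. We count epochs and leave internal computation unrestricted. Unless stated otherwise, agents must succeed with probability $2/3$.

We identify laws with their state vectors. The squared Hellinger distance is

$$\Delta(\psi,\phi)=1-\langle\psi|\phi\rangle=\tfrac12\|\psi-\phi\|^2 .$$

*Scope and limits of forward access.—* Let $\mathcal W$ be a known compact set of laws and let $0<\Delta_0\le1$. We call an environment *single-win* if one sequence $w$ has its law in $\mathcal W$, and every other sequence has $\Delta\ge\Delta_0$ from all of $\mathcal W$. We assume that such losing laws exist. They are otherwise arbitrary and unknown. Define

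$$k_T(\psi,\phi)=\frac1{1/T+\Delta(\psi,\phi)},\qquad \mathcal E(T)=\min_\mu\iint k_T\,d\mu\,d\mu ,$$

where $\mu$ ranges over probability measures on $\mathcal W$. Let $T^*$ be the least positive integer with $T^*\mathcal E(T^*)\ge N$.

**Theorem 1.** *Let $N\ge4$. Every agent that finds $w$ in all single-win environments uses at least $T^*/1600$ forward epochs. If $T^*\le\Delta_0N/32$, then $O(T^*)$ forward epochs suffice, with a constant depending only on $\Delta_0$.*

A classical agent needs $\Omega(N)$ epochs. The theorem is therefore tight whenever more than a constant factor can be gained. For fixed $\mathcal W$, a cost $o(N)$ is achievable exactly when $\mathcal E$ is unbounded. If the winning law has $d$ free parameters, for example $d+1$ outcomes with unknown probabilities, the cost is as follows.

| $d$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| forward epochs | $\Theta(\sqrt N)$ | $\Theta(N^{2/3})$ | $\Theta(N/\log N)$ | $\Omega(N)$ |

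The energy grows like $\sum_{t\le T}t^{-d/2}$, so the threshold is the same as in Pólya's recurrence theorem for random walks.

*An approach to forward exploration.—* Without an inverse, the reflections of Grover search are unavailable. We replace them by a scheme with three steps. First, the agent spreads guesses for the winning law over $\mathcal W$ according to the minimizing measure. Second, it produces a random shortlist, in which a sequence $a$ has intensity proportional to $\int k_T(\psi_{x,a},\chi)\,d\mu(\chi)$. Each losing sequence costs only a small fraction of an epoch in this step. Third, it tests the shortlisted sequences individually.

*Application to learning agents.—* We now drop the single-win promise. Suppose that the $i$th percept is an unknown function of the first $i$ actions, with values in a set of size $K$. Suppose also that sequence $a$ ends in a unit reward with an arbitrary unknown probability $p(a)$. The environments of Theorem 1 of [1] are the case $p(a)\in\{0,1\}$. We regard $n$ and $K$ as fixed, and $\tilde O$ hides factors polynomial in $\log N$ and $\log(1/\epsilon)$.

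**Theorem 2.** *Let $0<\epsilon\le1/4$ and*

$$\gamma=\frac{2\ln K}{2\ln K+\ln n}<1 .$$

*In every such environment, a quantum agent finds a sequence with $p(a)\ge\max_b p(b)-\epsilon$ using*

$$\tilde O\big(N^{2/3}\epsilon^{-2}+N^{\gamma}\big)$$

*forward epochs. Every agent with this guarantee needs $\Omega(N^{2/3}\epsilon^{-2}+N^\gamma)$ forward epochs.*

Classically, $\Omega(N\epsilon^{-2})$ epochs are necessary [11]. Replaying the sequence found earns within $\epsilon$ per epoch of what any agent can earn.

The sequence can also be used to improve a given classical agent $A$. As in [1], call $A$ *luck-favoring* if, among possible histories of equal length, a past that is at least as good gives an expected future that is at least as good. The figure of merit is any increasing function of the number of rewards. Suppose that the winning or best sequence is rewarded with probability at least $1/2$. We use the four-step construction of [1], with a new first step.

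1. Run the agent of Theorem 1, or that of Theorem 2 with $\epsilon=1/4$.
2. Replay its output until a rewarded epoch occurs, at most $O(\log(1/\delta))$ times. Let $t$ be the total number of epochs allotted so far.
3. Post-select an internal simulation of $A$ on $t$ repetitions of that epoch. As in [1], we assume that this event has nonzero probability.
4. Hand control to the simulation. From here on the interaction may be classically tested.

Repeating Step 1 and testing its outputs reduces the failure probability to $\delta$, at a cost factor polylogarithmic in $1/\delta$. Except with probability $O(\delta)$, the resulting agent has a history of maximal merit. Its expected future is then at least as good as that of $A$, whatever $A$ experienced.

Suppose that only one uniformly placed sequence can be rewarded, and that the other responses are independent of its position. Then $A$ has seen a reward with probability at most $t/N$, and the improvement is strict whenever the luck-favoring inequality is. This is the conclusion of Theorem 1 of [1], now for stochastic environments and without an oracle.

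*Conclusions.—* Quantum improvements in learning do not require an environment that can be reversed. In single-win environments, forward access is limited by the agent's uncertainty about the winning law, and Theorem 1 measures this limit up to constants. Two assumptions of [1] remain: actions and responses return coherently, and exploration is untested. We make no claim about gate complexity.

# Appendix

Section I turns kernel identities into agents. Section II proves all lower bounds of Theorems 1 and 2. Sections III and IV prove their upper bounds. Section V gives a gap-dependent result and removes two modelling conveniences.

## I. From kernels to agents

Fix a class of environments. For a function $g$ on this class, write $g=g(x)$ and $g'=g(y)$. Products of kernels are entrywise. PSD means positive semidefinite, and $Z\succeq Y$ means that $Z-Y$ is PSD. Put $\kappa_a=\langle\psi_{x,a}|\psi_{y,a}\rangle$.

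**Definition.** A real kernel $Z$ is *affordable at cost $C(x)$* if

$$Z=\sum_a(1-\kappa_a)X_a+B,\qquad \sum_aX_a(x,x)\le C(x),$$

for real PSD kernels $X_a$ and $B$.

Affordable kernels can be added, and their costs add. Adding a PSD kernel is free. By the Schur product theorem, multiplying by a PSD kernel $Y$ preserves affordability and multiplies the cost by $Y(x,x)$.

The next lemma combines Schoenberg's exponentiation of squared distances [12] with the catalyst construction of Belovs and Yolcu [13].

**Lemma 1.** *Let $J_\ell$ be finitely many real PSD kernels, and let $h+h'-\sum_\ell J_\ell$ be affordable at cost $C(x)$. For each $q$, there is a $q$-epoch agent that outputs a list of labels. Up to total variation distance $2\sqrt{C(x)/q}$, the labels appear independently with probabilities $1-e^{-J_\ell(x,x)}$.*

We call $J_\ell(x,x)$ the *intensity* of $\ell$.

*Proof.* Choose Gram vectors $v_{x,a}$ for $X_a$. Let $f_x$ be the direct sum of Gram vectors for $B$ and for all the $J_\ell$. Then

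$$D:=\sum_a(1-\kappa_a)X_a=h+h'-\langle f_x|f_y\rangle .$$

Since $D(x,x)=0$, we have $D=\frac12\|f_x-f_y\|^2$.

Let $\tau_x(s)$ be the bosonic coherent state with amplitude $\sqrt s f_x$, so that $\langle\tau_x(s)|\tau_y(s)\rangle=e^{-sD}$. Write $\tau_x=\tau_x(1)$. Its particle numbers in the summands $\ell$ are independent Poisson variables with means $J_\ell(x,x)$. It therefore suffices to prepare $\tau_x$.

View $\tau_x(\cdot)$ as a unit vector in the space of square-integrable functions on $[0,1]$, and set

$$\xi_x=\sum_a|a\rangle\otimes v_{x,a}\otimes\tau_x(\cdot).$$

Then $\|\xi_x\|^2\le C(x)$ and

$$\langle\xi_x|\xi_y\rangle-\langle V_x\xi_x|V_y\xi_y\rangle=D\int_0^1e^{-sD}ds=1-\langle\tau_x|\tau_y\rangle. \tag{1}$$

For $0\le r\le q$ define

$$\Psi_x^r=q^{-1/2}\Big[\Big(\sum_{l=1}^r|l\rangle\tau_x+\sum_{l=r+1}^q|l\rangle|0\rangle\Big)\oplus\xi_x\Big].$$

One epoch applies $I\oplus V_x$, by passing on the first summand. By (1), the vectors $(I\oplus V_x)\Psi^r_x$ have the same Gram matrix as the vectors $\Psi_x^{r+1}$. Hence an isometry independent of $x$ maps the first family to the second. Extend it by sending the orthogonal complement to a spare summand on which the agent passes.

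The agent applies these $q$ steps to $q^{-1/2}\sum_l|l\rangle|0\rangle$. This vector is within $\|\xi_x\|/\sqrt q$ of $\Psi_x^0$. The final state is thus within $2\|\xi_x\|/\sqrt q$ of $q^{-1/2}\sum_l|l\rangle\tau_x$. ∎

**Lemma 2.** *Let $\psi_x$ and $\chi$ be real unit vectors, and put $z=k_T(\psi_x,\chi)$. Then*

$$z+z'=(1-\langle\psi_x|\psi_y\rangle)\,zz'+J_\chi ,$$

*where $J_\chi$ is PSD and $J_\chi(x,x)=2z$.*

*Proof.* Expanding the inner product on the right gives

$$\frac1z+\frac1{z'}=(1-\langle\psi_x|\psi_y\rangle)+\Big(\frac2T+\langle\psi_x-\chi|\psi_y-\chi\rangle\Big).$$

The last bracket is a PSD kernel with diagonal $2/z$. Multiply by $zz'$. ∎

## II. Limits of forward access

We use two progress functions, in the manner of the adversary method [14].

**Lemma 3.** *Let a reference environment respond with $\phi$ on a set $S$ of sequences. For $\chi\in\mathcal W$, let environment $\chi$ respond with $\chi$ on $S$ and agree with the reference elsewhere. Assume $0<\Delta(\chi,\phi)\le\Delta_1$ on $\mathcal W$.*

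*Suppose a $T$-epoch agent outputs an element of $S$ with probability at most $1/3$ in the reference, and at least $2/3$ in every environment $\chi$. Let $P$ project onto actions in $S$, and let $\beta_t$ be the reference state before epoch $t$. Then*

$$m_S:=\sum_{t=1}^T\|P\beta_t\|^2\ge\frac1{800\,\Delta_1^2\,\mathcal E(T)} .$$

*Proof.* Purify the agent. Let $\alpha_{\chi,t}$ be its state in environment $\chi$, let $\mu$ minimize the energy, and put $\bar\alpha_t=\int\alpha_{\chi,t}\,d\mu$. Consider

$$\Phi_t=\iint k_T(\chi,\tilde\chi)\,\langle\alpha_{\chi,t}|\alpha_{\tilde\chi,t}\rangle\,d\mu\,d\mu .$$

The kernel

$$k_T(\chi,\tilde\chi)=\sum_{m\ge0}(1+1/T)^{-m-1}\langle\chi|\tilde\chi\rangle^m \tag{2}$$

is PSD, so $\Phi_t\ge0$. Initially $\Phi_1=\mathcal E(T)$.

An epoch lowers $\langle\alpha_\chi|\alpha_{\tilde\chi}\rangle$ by $\Delta(\chi,\tilde\chi)\langle P\alpha_\chi|P\alpha_{\tilde\chi}\rangle$, and the agent's own operations preserve it. Since $k_T\Delta=1-k_T/T$,

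$$\Phi_t-\Phi_{t+1}\ge\|P\bar\alpha_t\|^2-\mathcal E(T)/T .$$

Summing over $t$ gives $\sum_t\|P\bar\alpha_t\|^2\le2\mathcal E(T)$.

Next consider

$$Q_t=\int\frac{\operatorname{Re}\langle\alpha_{\chi,t}|\beta_t\rangle}{\Delta(\chi,\phi)}\,d\mu(\chi).$$

We have $Q_1\ge1/\Delta_1$ and $Q_t-Q_{t+1}=\operatorname{Re}\langle P\bar\alpha_t|P\beta_t\rangle$. The output probabilities force every final overlap to be at most $2\sqrt2/3<19/20$. Cauchy–Schwarz now gives $1/(20\Delta_1)\le\sqrt{2\mathcal E(T)\,m_S}$. ∎

Split the sequences into $N'\ge4$ blocks. Let one unknown block respond with a law in $\mathcal W$, and all others with $\phi$. In the reference where every block responds with $\phi$, at most two blocks are output with probability above $1/3$. Also $\sum_Sm_S\le T$. Finding the exceptional block therefore requires

$$T\,\mathcal E(T)\ge\frac{N'}{1600\,\Delta_1^2}. \tag{3}$$

*Lower bound in Theorem 1.* Take singleton blocks, a fixed losing law $\phi$, and $\Delta_1=1$. These environments deliver their response after the last action. Since $\mathcal E$ is nondecreasing, (3) implies $1600T\ge T^*$. ∎

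*Lower bound in Theorem 2.* Write $p(a)=\sin^2\theta_a$ with $\theta_a\in[0,\pi/2]$. The reward qubit is then $|\theta_a\rangle=\cos\theta_a|0\rangle+\sin\theta_a|1\rangle$. The uniform measure on an arc of length $b$ has energy

$$O\Big(\frac1b\int_0^\infty\frac{ds}{1/T+s^2}\Big)=O(\sqrt T/b). \tag{4}$$

First take constant percepts. Give the losers angle $\pi/4$ and the winner an angle in $\pi/4+[2\epsilon,3\epsilon]$. The reward gap is at least $\frac12\sin4\epsilon>\epsilon$, and $\Delta_1=O(\epsilon^2)$. Equations (3) and (4) give $T^{3/2}/\epsilon=\Omega(N\epsilon^{-4})$, that is, $T=\Omega(N^{2/3}\epsilon^{-2})$.

For the second term, let $K\ge2$, $j=\lceil\gamma M\rceil$ and $L=K^{M-j}$. Both $n^j$ and $L^2$ are of order $N^\gamma$. Group the sequences into blocks by their first $j$ actions, and keep the first $j$ percepts constant.

Losing blocks have constant percepts and no reward. All sequences of the winning block share one unknown string of $M-j$ further percepts and one unknown angle in $[\pi/4,\pi/2]$. Thus $\mathcal W$ consists of $L$ mutually orthogonal arcs, and $\mathcal E(T)\le1+O(\sqrt T/L)$. By (3), $T+T^{3/2}/L=\Omega(L^2)$. Hence $T=\Omega(L^2)=\Omega(N^\gamma)$. ∎

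## III. Quantum improvements in single-win environments

*Upper bound in Theorem 1.* Put $T=T^*$ and $\mathcal E=\mathcal E(T)$, so that $\mathcal E\ge N/T\ge32/\Delta_0$. A minimizing measure $\mu$ exists by compactness. Its potential $U(\psi)=\int k_T(\psi,\chi)\,d\mu(\chi)$ satisfies

$$\mathcal E\le U(\psi)\le4\mathcal E\qquad(\psi\in\mathcal W). \tag{5}$$

This follows from standard arguments of potential theory [15], which we recall. Moving infinitesimal mass to $\psi$ cannot lower the energy, which gives the first inequality. Since $\int U\,d\mu=\mathcal E$ and $U$ is continuous, $U=\mathcal E$ on the support of $\mu$. Let $\chi_0$ be a support point nearest to $\psi$. Every support point $\chi$ satisfies $\|\chi_0-\chi\|\le2\|\psi-\chi\|$, so $U(\psi)\le4U(\chi_0)$.

Partition $\mathcal W$ into finitely many measurable cells $c$, each within $\Delta\le\Delta_0/16$ of a center $\chi_c\in\mathcal W$. Apply Lemma 2 to each $\psi_{x,a}$, integrate against $\rho\mu$ with $\rho=3/\mathcal E$, and sum over $a$. This gives the hypothesis of Lemma 1, with labels $(a,c)$ of intensity $2\rho\int_c z\,d\mu$.

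By (5) and $z\le T$, the winner contributes at most $12T$ to the cost. Each loser has $z\le1/\Delta_0$, so the losers together contribute at most $N\rho/\Delta_0^2\le3T/\Delta_0^2$. The total intensity is at most $24+6T/\Delta_0$.

Call $(w,c)$ *good* if $\Delta(\psi_{x,w},\chi_c)\le\Delta_0/4$. Every guess within $\Delta_0/16$ of $\psi_{x,w}$ lies in a good cell. The remaining guesses contribute at most $16/\Delta_0\le\mathcal E/2$ to the potential. The good labels therefore have total intensity at least $3$.

Apply Lemma 1 with error $1/20$, and abort if the list exceeds twenty times the bound on the total intensity. This uses $O(T)$ epochs. Except with probability $e^{-3}+1/10$, it gives a list of length $O(T)$ containing a good label.

To test $(a,c)$, play $a$ and project the response onto $\chi_c$. A good label passes with probability at least $1-\Delta_0/2$. A label with $a\ne w$ passes with probability at most $1-\Delta_0$.

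Given $m$ coins, median elimination [16] finds one whose bias is within $\eta$ of the largest, with probability $1-\delta$, using $O(m\eta^{-2}\log(1/\delta))$ tosses. With $\eta=\Delta_0/4$ and $\delta=1/20$, it identifies $w$ in $O(T)$ further epochs. The total failure probability is below $1/5$. ∎

*The table.* For finite $\mathcal W$ we have $T/|\mathcal W|\le\mathcal E(T)\le T$. For $d\ge1$, having $d$ parameters means that $\mathcal W$ is a fixed bi-Lipschitz image of $[0,1]^d$. The potential $U_\nu$ of the uniform measure $\nu$ is then, everywhere on $\mathcal W$, of order

$$\int_0^1\frac{s^{d-1}\,ds}{1/T+s^2}.$$

This is of order $\sqrt T$, $\log T$ and $1$ for $d=1$, $d=2$ and $d\ge3$. Cauchy–Schwarz for the PSD kernel $k_T$ gives

$$(\min U_\nu)^2/\max U_\nu\le\mathcal E(T)\le\max U_\nu .$$

Solving $T\mathcal E(T)\asymp N$ gives the table.

## IV. Unknown percepts and unknown reward probabilities

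The upper bound of Theorem 2 rests on a search for angles in a given interval.

**Proposition 1.** *Let $I=[b,b+\zeta]\subset[0,\pi/2]$ with $\zeta\le1/4$. There is an agent that uses $\tilde O(N^{2/3}\zeta^{-2}+N^\gamma)$ epochs and lists $\tilde O(N^{2/3})$ sequences. If some $\theta_a$ lies in $I$, then with probability at least $1/50$ the list contains a sequence of angle at least $b-\zeta$.*

*Proof.* We may assume that $M$ is large, since otherwise we can list every sequence. We build an affordable kernel on the tree of action prefixes, from the leaves upward.

**Step 1: leaf weights.** Put $T_0=N^{2/3}$ and $R=\lceil2\zeta^{-2}\ln(8N)\rceil$. For $s$ uniform in $I$, define

$$z_a=k_{T_0}\big(|\theta_a\rangle^{\otimes R},|s\rangle^{\otimes R}\big),\qquad U_a=\mathbb E_s\,z_a,\qquad z_0=\frac1{1+1/T_0}.$$

Then $z_0\le z_a\le T_0$. We need two estimates.

- If $\theta_a<b-\zeta$, then $\cos^R(\theta_a-s)\le e^{-R\zeta^2/2}\le1/(8N)$. Hence $U_a-z_0\le1/(4N)$.
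- If $\theta_a\in I$, then $z_a\ge T_0/2$ whenever $|s-\theta_a|\le(RT_0)^{-1/2}$. Such $s$ make up a fraction at least $(RT_0)^{-1/2}/\zeta$ of $I$. Hence $U_a-z_0=\Omega(N^{1/3}/\sqrt M)$.

Set $\omega_a=\rho(U_a-z_0)\ge0$. If some angle lies in $I$, there is a power of two $\rho$ with

$$\tfrac12\le\sum_a\omega_a\le1,\qquad \frac1{2NT_0}\le\rho\le\rho_0=O(\sqrt M N^{-1/3}). \tag{6}$$

The agent tries all $O(M)$ such values, with a fixed budget for each. The kernel identities below hold for all environments. The cost and intensity bounds concern the true environment and a value of $\rho$ satisfying (6). Since $\rho_0\le1$, the sequences of angle at least $b-\zeta$ then have total weight at least $1/4$.

**Step 2: the top of the tree.** Put $T=N^{2/3}+N^\gamma$, and let $j\ge0$ be minimal with $K^{M-j}\le\sqrt T/2$. Then $j<M$. If $j>0$, minimality and $N^{\gamma/2}=K^{(1-\gamma)M}$ give $j<\gamma M+2$. In either case $n^j=O(N^\gamma)$.

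The agent reads all percepts up to depth $j$ in $n^j$ epochs. We restrict the class to environments that agree with these readings.

For a prefix $u$, let $\hat u$ be its completion by repetitions of a fixed action. Set $\Gamma_u=1$ at depth $j$. For a deeper node $u$ with parent $v$, set $\Gamma_u=\Gamma_v\kappa_{\hat u}$. These kernels are PSD with unit diagonal.

Let $u$ have depth $i>j$. Wherever $\Gamma_v\ne0$, the two environments agree on the first $i-1$ percepts of $\hat u$. Call the rest of the response its *tail*. It consists of one of $L_i=K^{M-i+1}$ percept strings, together with the reward qubit. Let $k$ be $k_T$ evaluated on the two tails. Then

$$\Gamma_v(1-\kappa_{\hat u})\,k=\Gamma_v(1-k/T),\qquad k\succeq c_i:=\frac{\sqrt T}{2L_i}\ge1 . \tag{7}$$

To prove the second statement, note that the equality kernel on $L_i$ strings is $\succeq1/L_i$. Also, $\cos^m$ has nonnegative Fourier coefficients, so the kernel $\cos^m(\theta-\theta')$ dominates its average over the circle. Inserting both facts in (2) gives

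$$k\succeq\frac1{2\pi L_i}\int_0^{2\pi}\frac{ds}{1+1/T-\cos s}=\frac{1}{L_i\sqrt{2/T+1/T^2}}\ge c_i .$$

Define

$$\Lambda=2N\rho_0+M\max_{j<i\le M}\frac{n^i}{c_i},\qquad\lambda_i=\frac{\Lambda}{n^i},\qquad r_i=\frac1{\lambda_ic_i}.$$

Then $r_i\le1/M$ and $r_i\lambda_i\le1$ for $i>j$. The sequence $n^i/c_i$ is geometric, with end values at most $n^{j+1}$ and $2KN/\sqrt T$. Therefore $\Lambda=\tilde O(T)$.

**Step 3: induction.** For each node $u$ of depth $i\ge j$, we construct a function $\omega_u$ with $0\le\omega_u\le\sum_{a\text{ below }u}\omega_a$, and PSD kernels $J_a^u$, such that

$$Z_u=\Gamma_u(\lambda_i+\omega_u+\omega_u')-\sum_{a\text{ below }u}J_a^u$$

is affordable.

At a leaf $a$, apply Lemma 2 to $z_a$, average over $s$, and multiply by $\rho\Gamma_a$. Put $g=\cos(\theta_a-\theta_a')$. Wherever $\Gamma_a\neq0$ we have $\kappa_a=g$, so

$$\Gamma_a(1-g^R)=(1-\kappa_a)\,\Gamma_a\sum_{m<R}g^m .$$

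Since $\lambda_M\ge2\rho z_0$, the kernel $Z_a$ is affordable at cost $R\rho\,\mathbb E_sz_a^2$, with $J_a^a(x,x)=2\rho U_a$. We have $z_a^2\le2+2T_0(z_a-z_0)$. The leaves therefore cost at most $2R(N\rho+T_0)=\tilde O(N^{2/3}\zeta^{-2})$ in total.

Now let $u$ have depth $i>j$ and parent $v$. Drop the subscripts on $\omega_u$, $\lambda_i$ and $r_i$. By (7), the kernel

$$X=\lambda+\omega+\omega'+rk\,\omega\omega'=\frac{(\lambda+\omega)(\lambda+\omega')}{\lambda}+r(k-c_i)\,\omega\omega'$$

is PSD. Add to $Z_u$ the term $(1-\kappa_{\hat u})\Gamma_vX$ and the PSD kernel $r\Gamma_vk\,\omega\omega'/T$. Using (7) again, we find that

$$\Gamma_v(\lambda+\omega+\omega'+r\omega\omega')-\sum_aJ_a^u \tag{8}$$

is affordable, at additional cost $\lambda+2\omega+rT\omega^2$.

To remove the quadratic term, put $\sigma=1/(1+r\omega)$ and $\tilde\omega=(1-r\lambda)\sigma\omega$. Then $0\le\tilde\omega\le\omega$, and expansion gives

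$$\lambda+\tilde\omega+\tilde\omega'=\sigma\sigma'(\lambda+\omega+\omega'+r\omega\omega')+r(1-r\lambda)\,\sigma\omega\,\sigma'\omega' .$$

The last term is PSD. Multiplying (8) by $\sigma\sigma'$ thus shows that

$$\Gamma_v(\lambda+\tilde\omega+\tilde\omega')-\sum_a\sigma\sigma'J^u_a$$

is affordable, at no greater cost.

Sum over the $n$ children of $v$. Since $n\lambda_i=\lambda_{i-1}$, the result has the form $Z_v$, with $\omega_v=\sum_u\tilde\omega_u$ and $J_a^v=\sigma_u\sigma_u'J_a^u$. This completes the induction.

**Step 4: the list.** The sum of the $Z_u$ at depth $j$ satisfies the hypothesis of Lemma 1, with $h=\Lambda/2+\sum_u\omega_u$. By (6), each level adds at most $\Lambda+2+T/M$ to the cost. The total cost is $\tilde O(N^{2/3}\zeta^{-2}+N^\gamma)$.

Along any path, the product of the factors $\sigma$ lies between $(1+1/M)^{-M}\ge1/e$ and $1$. The intensity of $a$ therefore lies between $2e^{-2}\omega_a$ and $2\rho U_a$. The total intensity is at most $2N\rho+2=\tilde O(N^{2/3})$.

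The desired sequences have total intensity at least $e^{-2}/2$, so one appears in the ideal list with probability above $0.06$. Allow error $0.02$ in Lemma 1, and discard lists longer than fifty times the bound on the total intensity. The success probability is then at least $0.02$. ∎

*Upper bound in Theorem 2.* Measuring the reward qubit in the $X$ and $Z$ bases estimates an angle to within $\zeta$, with failure probability $\delta$, in $O(\zeta^{-2}\log(1/\delta))$ epochs.

Let $\theta^*=\max_a\theta_a$. We proceed in stages $\zeta=1/4,1/8,\dots$, entering each stage with a sequence of angle at least $\theta^*-8\zeta$. Initially any sequence qualifies.

Estimating its angle confines $\theta^*$ to a known interval of length $10\zeta$. Cover the part inside $[0,\pi/2]$ by at most ten intervals of length $\zeta$, and repeat Proposition 1 on each of them $O(\log(1/\delta))$ times. Except with probability $\delta$, some listed sequence has angle at least $\theta^*-2\zeta$.

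Estimate all listed angles to within $\zeta$ and keep the sequence with the highest estimate. Its angle is at least $\theta^*-4\zeta$, as the next stage requires.

Stop after the first stage with $4\zeta\le\epsilon$. Since $\sin^2$ is 1-Lipschitz, the sequence kept is $\epsilon$-optimal. Taking $\delta$ inverse-polynomial in $N/\epsilon$ and summing over the stages proves the bound. ∎

## V. Generalizations

*Unequal gaps.* Suppose the percepts are constant and the best sequence $a^*$ is unique. Put $g_a=\theta^*-\theta_a$ and $H=\sum_{a\ne a^*}g_a^{-3}$. For probabilities bounded away from $0$ and $1$, and up to logarithms, finding $a^*$ costs $\sum g_a^{-2}$ classically [11,16] and $(\sum g_a^{-2})^{1/2}$ with inverses [5]. Forward access obeys a third law.

**Theorem 3.** *Given $\bar H\ge\max(H,1)$, an agent finds $a^*$ in $\bar H^{2/3}\operatorname{polylog}(N\bar H)$ forward epochs. Conversely, fix any instance with $\theta^*\le\pi/4$. A $T$-epoch agent that succeeds on all instances whose sum is at most $9H$ has $T=\Omega(H^{2/3})$.*

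*Proof.* For the lower bound, take the fixed instance as the reference in Lemma 3. For $a\ne a^*$, raise $\theta_a$ into $\theta^*+[g_a/2,g_a]$. The resulting instances have sum at most $9H$. Here $\Delta_1=O(g_a^2)$, and (4) gives $\mathcal E(T)=O(\sqrt T/g_a)$. Thus $m_{\{a\}}=\Omega(g_a^{-3}/\sqrt T)$. Summing over $a$ gives $T^{3/2}=\Omega(H)$.

For the upper bound, put $T=\bar H^{2/3}$, so that every nonzero gap is at least $T^{-1/2}$. Run the stages of Section IV until $4\zeta<T^{-1/2}$. Replace Proposition 1 by a direct use of Lemmas 1 and 2, with guesses $|s\rangle$ uniform in $I$ and overall weight $\rho$.

Consider an interval $I$ containing $\theta^*$, and call $a$ *near* if $g_a\le2\zeta$. Since $\zeta\ge T^{-1/2}/8$, the potential $U_a=\mathbb E_s k_T(|\theta_a\rangle,|s\rangle)$ satisfies $U_{a^*}=\Omega(\sqrt T/\zeta)$. One of logarithmically many powers of two $\rho=O(\zeta/\sqrt T)$ therefore gives $\rho\sum_{\rm near}U_a\in[1/2,1]$.

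The near sequences then cost at most $T$ and have total intensity in $[1,2]$. Any other sequence has cost $O(\rho g_a^{-4})$ and intensity $O(\rho g_a^{-2})$. Moreover,

$$\rho\sum_{g_a>2\zeta}g_a^{-4}=O(H/\sqrt T)=O(T). \tag{9}$$

Let $[b,b+10\zeta]$ be the known interval containing $\theta^*$. Estimate each listed angle with successively halved error bars. Stop at accuracy $\zeta$, or discard the sequence once its confidence interval lies below $b-2\zeta$. Up to logarithms, this costs $\max(g_a,\zeta)^{-2}$ epochs, and it discards no near sequence.

By (9), the expected testing cost for the ideal list is $T$ up to logarithms. Abort any run that exceeds a large constant multiple of this budget. With constant probability a run retains a near sequence, which is all that the stage requires. ∎

*Passing is unnecessary in Theorems 2 and 3.* Before a $q$-epoch run, learn the percepts of one fixed sequence and estimate its angle to within $\sqrt{\eta/q}$. For a small constant $\eta$, this takes $O(q)$ epochs with any desired constant confidence. Play that sequence instead of passing, project its response onto the estimate, and abort on failure. The non-aborting map is within $\eta/q$ of the ideal one in operator norm. The final vector therefore changes by at most $\eta$.

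*Finite memory suffices.* Apply Lemma 1 to a finite net of the class, so that all vectors lie in a finite-dimensional space. Changing $V_x$ by $\eta/q$ in operator norm changes the final state by at most $\eta$. A sufficiently fine net thus preserves all the bounds.
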